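# On the Optimal Sample Size of Adaptive Designs for Testing Homogeneity of Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient response-adaptive designs keep the allocation close to a target, largely to make the final test more powerful. We determine how much adaptive allocation can achieve in testing whether $K$ treatments have equal means. Responses are Gaussian with unit variance, the error probabilities are $\alpha,\beta<1/4$, and the alternative is that the $K$ means have variance at least $\sigma^2$. Put $L=\log((1-\alpha)/\beta)$. When $K/L\to\infty$ and $K\sigma^2\to0$, the smallest number of patients over all designs and all tests is asymptotic to

$$\frac1{\sigma^2}\left(2\log\frac1\alpha+\sqrt{\frac2{\pi e}}\;L\log\frac KL\right).$$

Here $\alpha$ and $\beta$ may vary with $K$. If $K\sigma^2$ is below a universal constant, we also find the order of this sample size for every $K$. For fixed $\alpha,\beta$, the best non-adaptive randomized design needs asymptotically $L(\log K)^2/\sigma^2$ patients. Under local alternatives, these results extend to binary and other exponential family responses. In that setting, any design converging to a fixed target under the null, including DBCD and the $K$-treatment ERADE, needs at least order $\sqrt K/\sigma^2$ patients.

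## Index of Notation

| Symbol | Meaning |
|---|---|
| RAR | Response-adaptive randomization |
| DBCD | Doubly adaptive biased coin design |
| ERADE | Efficient randomized-adaptive design |
| $K$, $n$ | Numbers of treatments and of patients |
| $\alpha$, $\beta$ | Type I and type II error probabilities |
| $\varphi$, $\Phi$, $z_\alpha$ | Standard normal density, distribution function and upper $\alpha$-quantile |
| $\kappa$ | The constant $2\varphi(1)=\sqrt{2/(\pi e)}\approx0.484$ |
| $x_+$, $\log^+x$ | $\max(x,0)$ and $(\log x)_+$ |

## 1 Introduction

### 1.1 Motivation: the power of a multi-treatment trial

The analysis of a trial with $K$ treatments often starts by asking whether the treatments differ at all. The usual tool is a chi-square test of homogeneity. With means $\Theta=(\theta_1,\dots,\theta_K)$, unit variances and equal allocation, its noncentrality parameter is $nS^2(\Theta)$, where

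$$S^2(\Theta)=\frac1K\sum_{k=1}^K(\theta_k-\bar\theta)^2 .$$

For large $K$, this test needs about $(z_\alpha+z_\beta)\sqrt{2K}/\sigma^2$ patients to have level $\alpha$ and power $1-\beta$ whenever $S(\Theta)\ge\sigma$.

**Response-adaptive randomization (RAR)** lets each assignment depend on earlier responses. Its effect on power has long been debated (Robertson et al., 2023). We ask for the smallest sample size that gives the same guarantee when both the design and the test can be chosen freely.

### 1.2 Allocation targets and efficient designs

Since Hu and Rosenberger (2003), the theory has approached power in two steps. One first chooses a target allocation, as Tymofyeyev et al. (2007) do for the homogeneity test. One then tracks this target with as little variability as possible.

The **DBCD** of Hu and Zhang (2004) tracks general targets. The **ERADE** of Hu et al. (2009) attains the variance bound of Hu et al. (2006) for two treatments. Alkhnefr et al. (2025) and Yagouti (2025) extend it to $K$ treatments. The latter work, which is our starting point, also derives the null law of Pearson's statistic and relates the design to bandit tracking rules. Yagouti et al. (2026) add sparse targets and study the power of the homogeneity test by simulation. Zhang (2026) gives further efficient designs.

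All of these results are relative to a target, so they do not say what the best trial can do. Kiefer (1958) already observed that a randomly chosen unbalanced design can beat the balanced one near the null hypothesis.

### 1.3 Multi-armed bandits and adaptive sensing

The first-order theory of adaptive testing keeps $K$ fixed and lets the error probability vanish (Chernoff, 1959; Garivier and Kaufmann, 2016). In that limit the cost of locating the informative treatments disappears.

The closest work on this cost concerns sparse signals.

- Haupt et al. (2011) show that adaptive sampling helps to detect a few nonzero means around a known baseline.
- In our units, Castro (2014) proves the lower bound $n\sigma^2\ge2\log\frac1{2(\alpha+\beta)}$. He nearly matches it when the number of nonzero means is known.
- Chandrasekaran and Karp (2014) and Jamieson et al. (2016) search for a rare biased coin. When its rarity and bias are unknown, the bounds of Jamieson et al. agree up to logarithmic factors.

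These results do not determine how the sample size of the homogeneity test depends on $K$. In that problem the baseline is unknown, the effects may have many different sizes, and the number of patients is fixed in advance.

### 1.4 Contributions and outline

The main result is Theorem 5.1. For Gaussian responses, $\alpha,\beta<1/4$ and small $K\sigma^2$, it gives upper and lower bounds that are uniform in $K$, $\alpha$ and $\beta$. They always match in order, and they match in the leading constant when $K/L\to\infty$ and $K\sigma^2\to0$. For fixed errors, small effects and $K\to\infty$, three classes of designs compare as follows.

| Class of designs | Smallest value of $n\sigma^2$ | Result |
|---|---|---|
| Converging to a fixed target under the null ($n\to\infty$ first) | of order $\sqrt K$ | Theorem 3.1 |
| Randomized but not response-adaptive | $\sim L(\log K)^2$ | Theorem 4.1 |
| All designs | $\sim\kappa L\log K$ | Theorem 5.1 |

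The core of the optimal design is a multi-stage rule that drops a treatment once its $z$-score is below about one in absolute value.

Several ingredients are classical. The stopping rule combines the filling scheme of Rost (1971) with the method of images (Lerche, 1986). The critical role of the boundary $|x|=\sqrt t$ goes back to Blackwell and Freedman (1964) and Shepp (1967). The random-sign and sparse priors are those of Ingster and Suslina (2003) and Donoho and Jin (2004). The design behind Theorem 4.1 is a tuned form of Levin's work investment strategy (see Goldreich, 2017).

Section 2 sets up the problem. Sections 3, 4 and 5 treat the three classes in turn, and Section 6 covers non-Gaussian responses.

## 2 Definitions and Notations

### 2.1 Common Notations and Setup

**Trials.** Let $X_{m,k}=1$ if patient $m$ receives treatment $k$ and $X_{m,k}=0$ otherwise, and put $N_{n,k}=\sum_{m\le n}X_{m,k}$. The potential responses $\xi_{m,k}$ are independent, with law $\mathcal N(\theta_k,1)$ unless stated otherwise. A *design* chooses $X_m$ from the observed past and from external randomness. It is *non-adaptive* if it uses the external randomness only. A *trial* is a design with a test $\psi\in[0,1]$, the probability of rejection given the data.

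**Sample size.** Throughout, $K\ge2$ and $\alpha,\beta\in(0,1/4)$. A trial is *valid* if

$$\mathbb E_\Theta\psi\le\alpha\ \text{ whenever }S(\Theta)=0,\qquad \mathbb E_\Theta(1-\psi)\le\beta\ \text{ whenever }S(\Theta)\ge\sigma .$$

Let $n^\star$ be the smallest size of a valid trial, and $n^\circ$ that of a valid non-adaptive trial. We write

$$L=\log\frac{1-\alpha}\beta,\qquad H_1=2\log\frac1\alpha,\qquad H_2=\kappa L\log^+\frac KL,\qquad H=H_1+H_2 .$$

Note that $L>1$ and $\log(1/\beta)\le2L$.

**Constants.** In the proofs, $\varepsilon\in(0,1/20]$ is an accuracy parameter. The letter $C$ denotes constants depending only on $\varepsilon$, and $O(\varepsilon)$ is at most a universal multiple of $\varepsilon$.

### 2.2 General Responses and Local Alternatives

The theory of targeting designs lets $n\to\infty$ with $K$ fixed. In that setting we allow any regular one-parameter natural exponential family with mean $\theta$ and variance $V(\theta)$, such as the Bernoulli family. Fix an interior mean $\theta_0$. For $h\in\mathbb R^K$ put

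$$\Theta_n(h)=\theta_0\mathbf 1+\sqrt{V(\theta_0)/n}\;h .$$

**Definition 2.1.** *A sequence of trials is $c$-valid if $\limsup_n\mathbb E_{\Theta_n(h)}\psi_n\le\alpha$ whenever $S(h)=0$, and $\limsup_n\mathbb E_{\Theta_n(h)}(1-\psi_n)\le\beta$ whenever $S^2(h)\ge c$.*

Thus $c$ plays the role of $n\sigma^2$. Let $c^\star$ be the infimum of the $c$ for which a $c$-valid sequence exists, and $c^\circ$ the same infimum over non-adaptive designs.

### 2.3 Sparse Priors

We return to Gaussian responses. Fix a vector $\Theta^0$ and $s>0$. For $p\le1/2$ put $\Delta=s/\sqrt p$. Under the prior $\Pi_p$ we have $\theta_k=\theta^0_k+\Delta e_k$, where the $e_k$ are independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise.

Assignment probabilities cancel from likelihood ratios. For any design, the density of the $\Pi_p$-mixture with respect to $\mathbb P_{\Theta^0}$ is therefore

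$$\Lambda_\Delta=\prod_{k=1}^K\Big(1+p\big(\ell_\Delta(N_{n,k},Q_{n,k})-1\big)\Big),\qquad \ell_\Delta(t,x)=\cosh(\Delta x)\,e^{-\Delta^2t/2},\tag{2.1}$$

where $Q_{n,k}=\sum_{m\le n}X_{m,k}(\xi_{m,k}-\theta_k^0)$. Each $\ell_\Delta(N_{n,k},Q_{n,k})$ is itself a likelihood ratio and has mean one. We will also use

$$0\le z-\log(1+z)\le\min(z^2,|z|)\qquad\text{for }z\ge-\tfrac12 .\tag{2.2}$$

## 3 Targeting Designs

Call a sequence of designs *targeting* if, under $\theta_0\mathbf 1$, the proportions $N_n/n$ converge in probability to a deterministic vector $v$. Let $c^{\rm tar}$ be the infimum of the $c$ for which a $c$-valid targeting sequence exists. The DBCD and the $K$-treatment ERADE are targeting under the conditions of Hu and Zhang (2004, Theorem 4.1) and Yagouti et al. (2026, Theorem 4.1).

The following benchmark comes from a standard second moment argument.

**Theorem 3.1.** *For every $K\ge2$ we have $c^{\rm tar}\ge\sqrt K/7$. For fixed $\alpha,\beta$ we have $c^{\rm tar}=O(\sqrt K)$.*

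*Proof.* Consider a $c$-valid targeting sequence. Under $\theta_0\mathbf 1$, a Taylor expansion shows that the log-likelihood ratio of $\Theta_n(h)$ is

$$\sum_k\Big(h_kZ_{n,k}-\frac{h_k^2N_{n,k}}{2n}\Big)+o_p(1),\qquad Z_{n,k}=\frac{\sum_{m\le n}X_{m,k}(\xi_{m,k}-\theta_0)}{\sqrt{nV(\theta_0)}}.$$

By the martingale central limit theorem, $Z_n$ converges in law to $\mathcal N(0,\operatorname{diag}v)$.

Let $j=\lceil K/4\rceil$. The $2j$ smallest entries of $v$ are at most $1/(K-2j+1)\le4/K$. Group these treatments into $j$ pairs. Give each pair the values $\pm(x,-x)$ with an independent fair sign, where $x^2=Kc/(2j)$, and set the other entries of $h$ to zero. Then $S^2(h)=c$.

The mixture likelihood ratio $\Lambda_n$ converges in law to a variable $\Lambda$ with mean one and

$$\mathbb E\Lambda^2=\prod_{\text{pairs }(k,k')}\cosh\big(x^2(v_k+v_{k'})\big)\le e^{8c^2/j}\le e^{32c^2/K}.$$

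Validity gives

$$\tfrac12\le1-\alpha-\beta\le\lim_n\mathbb E(1-\Lambda_n)_+=\tfrac12\mathbb E|\Lambda-1|\le\tfrac12\sqrt{\mathbb E\Lambda^2-1}.$$

Hence $32c^2\ge K\log2$, which gives the first claim.

Under equal allocation, Pearson's statistic has a noncentral $\chi^2_{K-1}$ limit with mean $K-1+S^2(h)$ and variance $2(K-1)+4S^2(h)$. Chebyshev's inequality gives the second claim. $\square$

**Remark 3.1.** *The lower bound holds for every target and every test, whatever the allocation variance. A target that is discontinuous at the null may give a design that is not targeting. Such a design is still subject to Theorem 6.1.*

## 4 Non-Adaptive Randomized Designs

Much of the factor $\sqrt K$ can be removed without looking at the responses, by giving very unequal sample sizes to randomly chosen treatments. To isolate the value of the responses, we determine exactly how far this goes.

**Theorem 4.1.** *Fix $\alpha,\beta\in(0,1/4)$. For Gaussian responses, as $K\to\infty$ and uniformly over $\sigma$ with $K\sigma^2\le1$,*

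$$n^\circ\sigma^2\sim L(\log K)^2 .$$

*The lower bound is uniform over all $\sigma>0$.*

*Proof.* See Appendix A. $\square$

## 5 Optimal Response-Adaptive Design with K Treatments

### 5.1 Definition and Setup

**A stopping rule for one treatment.** Fix $\eta\in(0,1]$. Let $\varphi_j$ be the density of $\mathcal N(0,j)$, and put

$$f_1=\varphi_1,\qquad f_j=(\varphi_j-e^\eta\varphi_{j-1})_+\quad(j\ge2).$$

The convolution $f_{j-1}*\varphi_1$ is positive and at least $\varphi_j-e^\eta\varphi_{j-1}$, so it dominates $f_j$.

Observe a random walk $(Y_j)$ with $\mathcal N(\delta,1)$ steps. Always continue after the first step. After step $j\ge2$, continue with probability

$$\frac{f_j(Y_j)}{(f_{j-1}*\varphi_1)(Y_j)}.\tag{5.1}$$

Let $\tau\le\infty$ be the number of steps taken.

**Remark 5.1.** *The rule stops with certainty when $Y_j^2/j\le(j-1)\big(\log\frac j{j-1}+2\eta\big)$. For $1\ll j\ll1/\eta$, the right side is close to one.*

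**Parameters.** Let $C_0$ and $M$ be the constants of Lemmas 5.1 and 5.3 below. Set

$$a_1=\log\frac2{\varepsilon\alpha},\qquad L_1=L+\log\frac3\varepsilon,\qquad q=\Big\lceil\frac{2M^4L_1}{\varepsilon^2}\Big\rceil,$$

$$w_A=\varepsilon+(1-10\varepsilon)\frac{H_1}H,\qquad w_B=\varepsilon+(1-10\varepsilon)\frac{H_2}H,$$

$$b=\Big\lceil\frac{2(1+4\varepsilon)L}{w_BK\sigma^2}\Big\rceil,\qquad \eta=\frac{b\sigma^2}{2\varepsilon^2},\qquad B=\Big\lfloor K\Big(\varphi(1)\log\frac1\eta+C_0\Big)+\frac{32a_1}\eta\Big\rfloor .$$

Note that $w_A+w_B=1-8\varepsilon$. The following algorithm is used when $\eta\le1$.

---

**Algorithm 1.** Screen, then confirm or search

**Step 1 (screen).** Draw $q$ treatments uniformly with replacement, and regard repeats as separate treatments. Split $n_1$ patients equally among them, where $n_1$ is the least multiple of $q$ with $\varepsilon\sigma\sqrt{n_1}\ge\sqrt q+\sqrt{2L_1}$. Let $\hat S$ be the value of $S$ at the vector of the $q$ sample means. Go to Step 2A if $\hat S\ge(\sqrt{w_A}+\varepsilon)\sigma$, and to Step 2B otherwise.

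**Step 2A (confirm).** Split $n_A$ new patients equally among the same $q$ treatments, where $n_A$ is the least multiple of $q$ with $\sigma\sqrt{w_An_A}>2\sqrt q+\sqrt{2a_1}+\sqrt{2L_1}$. Compute $\hat S'$ from the new responses. Reject if $\sqrt{n_A}\,\hat S'>\sqrt q+\sqrt{2a_1}$.

**Step 2B (search).** Give treatment 1 to $n_0=\lceil16\varepsilon^2a_1/\sigma^2\rceil$ new patients, and let $y$ be their mean response. Run rule (5.1) on each of the $K$ treatments. Each step uses a block of $b$ new patients and equals $\sqrt b\,(\text{block mean}-y)$. Reject if some treatment is still active after $B$ blocks in total.

**Step 3.** If there has been no rejection, reject with probability $(1-\varepsilon)\alpha$.

---

In Step 2B the treatments can run side by side, with the patients of each stage randomized among those still active. Patients that the algorithm does not use are assigned arbitrarily.

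### 5.2 Analysis of the Design

**Lemma 5.1.** *There is a universal constant $C_0$ such that, for all $\eta\in(0,1]$:*

*(i) for every $\delta$, $\ \mathbb P_\delta(\tau<\infty)\le\exp\big(-(\delta^2/2-\eta)_+\big)$;*

*(ii) if $|\delta|\le\sqrt\eta/2$ and $\lambda=\eta/32$, then $\ \log\mathbb E_\delta e^{\lambda\tau}\le\lambda\big(\varphi(1)\log(1/\eta)+C_0\big)$.*

*Proof.* (i) By induction, $\mathbb P_0(\tau>j,\,Y_j\in dx)=f_j(x)\,dx$. For $j\ge2$, a change of measure gives

$$\mathbb P_\delta(\tau>j)=\int f_j(x)e^{\delta x-j\delta^2/2}dx\ge\int(\varphi_j-e^\eta\varphi_{j-1})(x)\,e^{\delta x-j\delta^2/2}dx=1-e^{\eta-\delta^2/2}.$$

Letting $j\to\infty$ proves (i).

(ii) All constants in this part are universal. Let $G$ be standard normal and $Z=G+\delta\sqrt j$. For $j\ge2$, the same identity reads

$$\mathbb P_\delta(\tau>j)=\mathbb E(1-e^{-u_j})_+\le\mathbb E(u_j)_+,\qquad u_j=\frac{Z^2}{2(j-1)}-\frac12\log\frac j{j-1}-\eta .$$

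We have $\log\frac j{j-1}\ge\frac1j$ and $\mathbb E(G^2-1)_+=2\varphi(1)$. Hence

$$\mathbb P_\delta(\tau>j)\le\frac{2\varphi(1)+2|\delta|\sqrt j+j\delta^2}{2(j-1)}+\frac1{2j(j-1)}.\tag{5.2}$$

Next, $u_j\le Z^2/j$, and $u_j>0$ forces $Z^2>\eta j$. On that event $|G|\ge\sqrt{\eta j}/2$ and $|Z|\le2|G|$. Hence

$$\mathbb P_\delta(\tau>j)\le\frac4j\,\mathbb E\big[G^2;\,G^2\ge\eta j/4\big]\le\frac Cj\,e^{-\eta j/16}=\frac Cj\,e^{-2\lambda j}.\tag{5.3}$$

Summing (5.2) over $j\le1/\eta$ and (5.3) over $j>1/\eta$ gives $\mathbb E_\delta\tau\le\varphi(1)\log(1/\eta)+C$. Since $e^{\lambda j}-1\le\lambda je^{\lambda j}$, inequality (5.3) also gives $\sum_j(e^{\lambda j}-1)\mathbb P_\delta(\tau>j)\le C$. Therefore

$$\mathbb E_\delta e^{\lambda\tau}-1=(e^\lambda-1)\sum_{j\ge0}e^{\lambda j}\,\mathbb P_\delta(\tau>j)\le(\lambda+\lambda^2)\big(\varphi(1)\log(1/\eta)+C\big).$$

This proves (ii), because $\lambda\log(1/\eta)\le1$. $\square$

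**Lemma 5.2.** *Split $n'$ patients equally among $q$ treatments. Let $\hat S$ and $S_q$ be the values of $S$ at their sample means and at their true means. For $x>0$,*

$$\mathbb P\big(\sqrt{n'}\,|\hat S-S_q|>\sqrt q+\sqrt{2x}\big)\le e^{-x}.$$

*Proof.* The function $S$ is a seminorm on $\mathbb R^q$ bounded by $\|\cdot\|/\sqrt q$. So $\sqrt{n'}|\hat S-S_q|$ is at most the norm of a standard normal vector in $\mathbb R^q$. Apply Lemma C.1(i). $\square$

The next lemma shows that the variance missed by a small random sample is available to the search, whatever the baseline $y$. Define

$$S_{\rm tr}^2=\frac1{2K^2}\sum_{i,j}\min\big\{(\theta_i-\theta_j)^2,M^2\sigma^2\big\},\qquad T(y)=\frac1K\sum_k\Big((\theta_k-y)^2-\frac{\sigma^2}{\varepsilon^2}\Big)_+ .$$

**Lemma 5.3.** *There is $M=M(\varepsilon)\ge1$ such that $S(\Theta)\ge\sigma$ implies $T(y)\ge(1-2\varepsilon)\sigma^2-S_{\rm tr}^2$ for every real $y$.*

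*Proof.* We may take $\sigma=1$ and $y=0$, and assume that $T=T(0)\le1$. Put $\omega(x)=(x^2-\varepsilon^{-2})_+$. The fraction of indices $k$ with $|\theta_k|>2/\varepsilon$ is at most $\varepsilon^2/3$.

Suppose $|x-x'|>M$ and $|x|\ge|x'|$, so that $|x|>M/2$. If $|x'|\le2/\varepsilon$ and $M$ is large enough, then $(x-x')^2\le(1+\varepsilon)\omega(x)$. If $|x'|>2/\varepsilon$, then $(x-x')^2\le4x^2\le6\omega(x)$.

Since $S^2=\frac1{2K^2}\sum_{i,j}(\theta_i-\theta_j)^2$, averaging over pairs gives

$$1-S_{\rm tr}^2\le S^2-S_{\rm tr}^2\le(1+\varepsilon+2\varepsilon^2)T\le T+2\varepsilon .\qquad\square$$

**Lemma 5.4.** *If $K\sigma^2\le\varepsilon$, then $n^\star\sigma^2\le(1+O(\varepsilon))H+CL$.*

*Proof.* Rounding increases $b$ by a factor of at most $1+\varepsilon$. Hence $L/K\le\eta\le CL/K$.

If $\eta>1$, then $K\le CL$. Run Step 2A alone on all the treatments, with $q=K$ and $w_A=1$. By Lemma 5.2 this trial is valid, and it has $n\sigma^2\le(1+\varepsilon)H_1+CL$. From now on let $\eta\le1$, and use Algorithm 1.

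**Level.** Let all means equal $\theta$, and condition on Step 1. Step 2A rejects with probability at most $e^{-a_1}$, by Lemma 5.2.

In Step 2B, the choice of $n_0$ gives $|\theta-y|\le\sigma/(\sqrt8\,\varepsilon)$ except with probability $e^{-a_1}$. Given such a $y$, the $K$ walks are independent, and their common drift satisfies $|\delta|\le\sqrt\eta/2$. Lemma 5.1(ii) and Markov's inequality give $\mathbb P(\sum_k\tau_k>B)\le e^{-a_1}$.

So Step 2 rejects with probability at most $2e^{-a_1}=\varepsilon\alpha$, and the level is at most $\alpha$.

**Power.** Let $S(\Theta)\ge\sigma$, and let $S_q$ be the value of $S$ at the true means of the $q$ sampled treatments. The analogue of $S^2_{\rm tr}$ for this sample is at most $S_q^2$ and has mean $(1-1/q)S_{\rm tr}^2$. Changing one draw changes it by at most $M^2\sigma^2/q$. By Lemmas C.1(ii) and 5.2, outside an event of probability $2e^{-L_1}$,

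$$S_q^2\ge S_{\rm tr}^2-\varepsilon\sigma^2\qquad\text{and}\qquad|\hat S-S_q|\le\varepsilon\sigma .$$

Assume both inequalities. If Step 2A is chosen, then $S_q\ge\sqrt{w_A}\,\sigma$. By Lemma 5.2, this step fails to reject with probability at most $e^{-L_1}$.

If Step 2B is chosen, then $S_q\le(\sqrt{w_A}+2\varepsilon)\sigma$, and so $S^2_{\rm tr}\le(w_A+6\varepsilon)\sigma^2$. Lemma 5.3 gives $T(y)\ge w_B\sigma^2$ for every $y$. Given $y$, the walks are independent with drifts $\delta_k=\sqrt b(\theta_k-y)$. The step fails to reject only if all of them stop. By Lemma 5.1(i), this has probability at most

$$\exp\Big(-\sum_k(\delta_k^2/2-\eta)_+\Big)=e^{-bKT(y)/2}\le e^{-(1+4\varepsilon)L}.$$

After Step 3, the type II error is therefore at most

$$(1-\alpha+\varepsilon\alpha)\big(e^{-(1+4\varepsilon)L}+3e^{-L_1}\big)\le(1-\alpha)e^{-L}(1+\varepsilon)(e^{-4\varepsilon}+\varepsilon)\le\beta .$$

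**Size.** The trial uses at most $n_1+\max(n_A,n_0+bB)$ patients. Since $q\le CL$, $\sigma\le1$ and $\eta\ge L/K$,

$$n_1\sigma^2\le CL,\qquad n_A\sigma^2\le(1+\varepsilon)\frac{H_1}{w_A}+CL,$$

$$(n_0+bB)\sigma^2\le(1+O(\varepsilon))\frac{H_2}{w_B}+80\varepsilon^2a_1+CL .$$

Both $H_1/w_A$ and $H_2/w_B$ are at most $H/(1-10\varepsilon)$, and $a_1\le H+C$. The claim follows. $\square$

### 5.3 Lower Bounds for All Designs

We start with alternatives in which all effects have the same size. Let $\mathbf u=(1,-1,1,\dots)\in\mathbb R^K$, so that $S^2(\mathbf u)\ge1-K^{-2}$.

**Lemma 5.5.** *If a trial with $n$ patients has $\mathbb E_0\psi\le\alpha$, then $\mathbb E_{d\mathbf u/\sqrt n}\,\psi\le\Phi(d-z_\alpha)$ for all $d\ge0$.*

*Proof.* Multiply each observed response by the entry of $\mathbf u$ for its treatment. For any design, these products are independent, with law $\mathcal N(0,1)$ under $0$ and $\mathcal N(d/\sqrt n,1)$ under $d\mathbf u/\sqrt n$. The likelihood ratio is a nondecreasing function of their sum. Apply the Neyman–Pearson lemma. $\square$

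For sparse alternatives, we bound the evidence that one patient can supply to all sparsity levels together. For $t>0$, $x\in\mathbb R$ and $u>0$, write

$$\mu(d\Delta)=\frac{2\,d\Delta}{\Delta^3},\qquad r=\sqrt{t+x^2},\qquad \mathcal L=\partial_t+\tfrac12\partial_x^2,\qquad F_u(t,x)=\int_u^\infty(\ell_\Delta-1)\,d\mu .$$

Note that $\mu([u,\infty))=u^{-2}$ and $\mathcal LF_u=0$. For any $D>0$ we also have

$$|\ell_\Delta-1|\le e^D\Delta^2r^2\qquad\text{whenever }\Delta r\le D.\tag{5.4}$$

**Lemma 5.6.** *There is a nonnegative $C^1$ function $\Gamma$ on $\{t>0\}$, smooth up to the boundary on each side of the curves $|x|=\sqrt t$, with the following properties.*

*(i) Off these curves, $\mathcal L\Gamma=\kappa^{-1}\mathbf 1\{|x|>\sqrt t\}$.*

*(ii) For every $\varepsilon$ and all large enough $D$, the inequality $\int_{D/r}^\infty|\ell_\Delta-1|\,d\mu\le\Gamma+\varepsilon r^2$ holds for all $(t,x)$.*

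*(iii) For every $D$ there is $A$ such that $|\partial_x(\Gamma-F_u)|\le A/u$ on $\{r\le D/u\}$, for all $u>0$. Moreover $\Gamma-F_u\to0$ as $r\to0$.*

*Proof.* See Appendix B. $\square$

**Lemma 5.7.** *For every $\varepsilon$ there are $p_0\in(0,\varepsilon^2]$ and $C$ with the following property. Let $\Theta^0\in\mathbb R^K$, $s>0$ and $0<p_1<p_0$. Suppose a trial with $n$ patients has $\alpha'=\mathbb E_{\Theta^0}\psi\le1/2$, and has average type II error at most $\beta'$ under $\Pi_p$ for every $p\in[p_1,p_0]$. Then*

$$\log\frac{p_0}{p_1}\cdot\log\frac{1-\alpha'}{\beta'}\le(\kappa^{-1}+5\varepsilon)\,ns^2+2Kp_1+C .$$

*Proof.* Take $D\ge\sqrt{2/\varepsilon}$ as in Lemma 5.6(ii), and put $p_0=\min(\varepsilon^2,\varepsilon D^{-2}e^{-2D})$. Let $J=\log(p_0/p_1)$ and $\Delta_i=s/\sqrt{p_i}$. Let $\nu$ be the probability measure $2\,d\Delta/(J\Delta)$ on $[\Delta_0,\Delta_1]$. With $p=s^2/\Delta^2$, formula (2.1) gives

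$$-J\int\log\Lambda_\Delta\,d\nu=s^2\sum_kR(N_{n,k},Q_{n,k}),\qquad R=-\int_{\Delta_0}^{\Delta_1}\frac{\log(1+p(\ell_\Delta-1))}p\,d\mu .\tag{5.5}$$

**Step 1: pointwise bounds.** Define

$$U=\Gamma-F_{\Delta_0}+2\varepsilon r^2,\qquad Z=\int_{\Delta_1}^\infty\ell_\Delta\,d\mu\ge0,$$

with $U(0,0)=0$. By (2.2),

$$R\le-F_{\Delta_0}+F_{\Delta_1}+p_0\int_0^{D/r}(\ell_\Delta-1)^2d\mu+\int_{D/r}^\infty|\ell_\Delta-1|\,d\mu .$$

By (5.4), the third term is at most $p_0e^{2D}D^2r^2\le\varepsilon r^2$. The fourth is bounded by Lemma 5.6(ii). Hence

$$R\le U+Z,\tag{5.6}$$

and this also holds at the origin.

Since $\ell_\Delta\ge0$, we have $R\le2/\Delta_0^2$ everywhere. On the curve $r=D/\Delta_0$, Lemma 5.6(ii) gives $F_{\Delta_0}\le\Gamma+\varepsilon r^2$. Therefore

$$U\ge\varepsilon r^2\ge2/\Delta_0^2\ge\sup R\qquad\text{on }\{r=D/\Delta_0\}.\tag{5.7}$$

**Step 2: summing over treatments.** Work under $\mathbb P_{\Theta^0}$. Represent the centered response of patient $m$ as $W_m-W_{m-1}$, where $W$ is a Brownian motion independent of the external randomness. For $0\le u\le n$ put

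$$t_k(u)=\int_0^uX_{\lceil v\rceil,k}\,dv,\qquad x_k(u)=\int_0^uX_{\lceil v\rceil,k}\,dW_v .$$

Then $(t_k(n),x_k(n))=(N_{n,k},Q_{n,k})$. Let $\zeta_k$ be the first time that $(t_k,x_k)$ reaches $r=D/\Delta_0$, or $n$ if it never does. Using (5.7) in the first case and (5.6) in the second,

$$R(N_{n,k},Q_{n,k})\le U\big(t_k(\zeta_k),x_k(\zeta_k)\big)+Z(N_{n,k},Q_{n,k}).$$

Before time $\zeta_k$ we have $\mathcal LU\le\kappa^{-1}+4\varepsilon$ and $|\partial_xU|\le C/\Delta_0\le C/s$. The function $U$ is $C^1$ and piecewise smooth, so Itô's formula holds with no local time term (Peskir, 2005). To start at the origin, apply it from a small positive value of $t_k$ and pass to the limit with Lemma 5.6(iii).

Only one treatment moves at any time. Summing over $k$ therefore gives

$$\sum_kU\big(t_k(\zeta_k),x_k(\zeta_k)\big)\le(\kappa^{-1}+4\varepsilon)n+I,$$

where $I$ is a stochastic integral with $\mathbb EI^2\le Cn/s^2$. Also $\mathbb E\sum_kZ(N_{n,k},Q_{n,k})=K/\Delta_1^2=Kp_1/s^2$. By (5.5), there is a random variable $\mathcal E\ge0$ with

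$$-J\int\log\Lambda_\Delta\,d\nu\le(\kappa^{-1}+4\varepsilon)ns^2+\mathcal E,\qquad \mathbb E\,\mathcal E\le C\sqrt{ns^2}+Kp_1 .\tag{5.8}$$

**Step 3: conditioning on acceptance.** Let $\mathbb P'$ have density $(1-\psi)/(1-\alpha')\le2$ with respect to $\mathbb P_{\Theta^0}$. By Jensen's inequality,

$$\beta'\ge\mathbb E[(1-\psi)\Lambda_\Delta]=(1-\alpha')\,\mathbb E'\Lambda_\Delta\ge(1-\alpha')\exp(\mathbb E'\log\Lambda_\Delta).$$

Take logarithms, integrate with respect to $\nu$, and apply (5.8). We obtain

$$J\log\frac{1-\alpha'}{\beta'}\le(\kappa^{-1}+4\varepsilon)ns^2+2C\sqrt{ns^2}+2Kp_1 .$$

Finally, $2C\sqrt{ns^2}\le\varepsilon ns^2+C^2/\varepsilon$. $\square$

### 5.4 The Optimal Sample Size

We can now state the main result. Recall that $H=2\log(1/\alpha)+\kappa L\log^+(K/L)$.

**Theorem 5.1.** *Let the responses be Gaussian with unit variance. For every $\varepsilon>0$ there is a constant $C$ such that, for all $K\ge2$, $\alpha,\beta\in(0,1/4)$ and $\sigma>0$:*

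*(i) $n^\star\sigma^2\ge(1-K^{-2})(z_\alpha+z_\beta)^2$;*

*(ii) $n^\star\sigma^2\ge(1-\varepsilon-K^{-2})H-CL$;*

*(iii) $n^\star\sigma^2\le(1+\varepsilon)H+CL$, provided that $K\sigma^2\le1/C$.*

*In particular, along any sequence of parameters with $K/L\to\infty$ and $K\sigma^2\to0$,*

$$n^\star\sigma^2\sim2\log\frac1\alpha+\sqrt{\frac2{\pi e}}\;L\log\frac KL .\tag{5.9}$$

*If $K\sigma^2$ is below a universal constant, then for all $K,\alpha,\beta$ as above, up to universal factors,*

$$n^\star\sigma^2\asymp\log\frac1\alpha+L\log\Big(e+\frac KL\Big).\tag{5.10}$$

*Proof.* It suffices to prove (ii) and (iii) with $O(\varepsilon)$ in place of $\varepsilon$. Part (iii) is then Lemma 5.4. For the other parts, consider a valid trial with $n$ patients.

(i) Choose $d$ with $S(d\mathbf u/\sqrt n)=\sigma$. Lemma 5.5 gives $d\ge z_\alpha+z_\beta$, and $n\sigma^2\ge(1-K^{-2})d^2$.

(ii) We place a sparse alternative on top of a dense one that is slightly too weak to be detected. Let

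$$d=(z_\alpha-z_\varepsilon)_+,\qquad\Theta^0=d\mathbf u/\sqrt n,\qquad\sigma_1=S(\Theta^0).$$

By Lemma 5.5, $\alpha'=\mathbb E_{\Theta^0}\psi\le\max(\alpha,\varepsilon)$. Validity then forces $\sigma_1<\sigma$. Since $z_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\to0$,

$$n\sigma_1^2\ge(1-K^{-2})d^2\ge(1-\varepsilon-K^{-2})H_1-C.\tag{5.11}$$

Define $s>0$ by

$$(1-7\varepsilon)s^2=(1+4\varepsilon)\sigma^2-\sigma_1^2.\tag{5.12}$$

Take $p_0$ from Lemma 5.7, and put $p_1=C_1L/K$ with $C_1=C_1(\varepsilon)\ge1$ large. If $p_1\ge p_0$, then $H_2\le CL$, and (5.11) already proves (ii). So assume $p_1<p_0$, and let $p\in[p_1,p_0]$.

Let $\hat p$ be the fraction of nonzero $e_k$ under $\Pi_p$. By Lemma C.1(iii) and the choice of $C_1$, we have $(1-\varepsilon)p\le\hat p\le2p$ except with probability $\varepsilon\beta$. On this event,

$$S^2(\Delta e)\ge\Delta^2\hat p(1-\hat p)\ge(1-3\varepsilon)s^2 .$$

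Every entry of $\Theta^0$ is within $2\sigma_1$ of the mean of $\Theta^0$. The cross term in $S^2(\Theta^0+\Delta e)$ is therefore bounded in absolute value by

$$4\sigma_1\Delta\hat p\le8\sqrt{p_0}\,\sigma s\le4\varepsilon(\sigma^2+s^2).$$

By (5.12), $S(\Theta^0+\Delta e)\ge\sigma$ on this event. So Lemma 5.7 applies with $\beta'=(1+\varepsilon)\beta$.

We have $1-\alpha'\ge(1-\alpha)(1-\varepsilon)$, which gives $\log\frac{1-\alpha'}{\beta'}\ge(1-3\varepsilon)L$. Also $\log(p_0/p_1)\ge\log(K/L)-C$ and $Kp_1=C_1L$. Hence

$$ns^2\ge(1-O(\varepsilon))H_2-CL .$$

Substituting this and (5.11) into (5.12) proves (ii).

If $K/L\to\infty$, then $K\to\infty$ and $H/L\to\infty$, so (ii) and (iii) give (5.9). For (5.10), part (i) gives $n^\star\sigma^2\ge c'L$ with a universal $c'>0$. Together with (ii) and (iii) for $\varepsilon=1/4$, this shows that $n^\star\sigma^2\asymp H+L$. $\square$

**Remark 5.2.** *The two errors are paid for separately. Lowering the type I error costs the same, to first order, as it does with two treatments. Only the type II error interacts with $K$. The costs add because an alternative can split its variance between many small effects and a few large ones.*

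## 6 Binary and Other Responses

**Theorem 6.1.** *In the local setting of Section 2.2, inequalities (i)–(iii) of Theorem 5.1 hold with $c^\star$ in place of $n^\star\sigma^2$, and so does (5.10). Formula (5.9) holds for $c^\star$ when $K/L\to\infty$. For fixed $\alpha,\beta$, we have $c^\circ\sim L(\log K)^2$ as $K\to\infty$. The upper bounds are attained without knowledge of $\theta_0$.*

*Proof.* **Upper bounds.** Fix a small $\sigma$, and take the Gaussian trial of Lemma 5.4 or Appendix A, with $n'$ patients. It is unchanged when a constant is added to all responses. Its rejection probability is a bounded, almost everywhere continuous function of the $n'\times K$ array of potential responses.

Replace each of its patients by a group of $g=\lfloor n/n'\rfloor$ patients. Feed it the group sums divided by $(g\hat V)^{1/2}$, where $\hat V$ is $V$ evaluated at the mean of the first group. On the event of vanishing probability where this is undefined or zero, put $\hat V=1$.

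By shift invariance we may center the sums at $g\theta_0$. Under $\Theta_n(h)$, the array then converges in law to independent $\mathcal N(h_k/\sqrt{n'},1)$ variables. So the rejection probability converges to that of the Gaussian trial at $h/\sqrt{n'}$, and the sequence is $n'\sigma^2$-valid.

**Lower bounds.** Take a $c$-valid sequence and an integer $j$. Cut the stream of responses of each treatment into blocks of length $\lceil n/j\rceil$. The trial opens at most $j+K$ blocks.

The likelihood ratios of one block from treatment $k$ converge in law to those of a single $\mathcal N(h_k/\sqrt j,1)$ observation. By Lemma C.2, on any finite set of values of $h$, each block can be simulated from one such observation with vanishing total variation error.

Fix a small $\epsilon'>0$ and a finite set of $h$ with $S^2(h)\ge c$. For large $n$, the simulation gives a Gaussian trial with $j+K$ patients. Its type I error at $0$ is at most $\alpha+\epsilon'$, and its type II error at each chosen point $h/\sqrt j$ is at most $\beta+\epsilon'$. It is non-adaptive if the original trial is.

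Our Gaussian lower bounds use only the null $\Theta=0$ and alternatives in a bounded set that does not depend on the trial. Power functions of Gaussian trials with $j+K$ patients are uniformly Lipschitz, by Pinsker's inequality. A fine enough finite set therefore gives type II error at most $\beta+2\epsilon'$ on all the alternatives used.

The lower bounds thus apply with $n\sigma^2$ replaced by $(j+K)c/j$, and with errors $\alpha+\epsilon'$ and $\beta+2\epsilon'$. Let $j\to\infty$ and then $\epsilon'\to0$. For $c^\circ$, let $K\to\infty$ between these two limits. $\square$

## 7 Conclusion

For small effects, we have determined the order of the smallest sample size of a response-adaptive test of homogeneity, and its leading constant when $K/L\to\infty$. At fixed error probabilities, tracking a fixed target costs order $\sqrt K$, however efficient the tracking is. Unequal randomization reduces this to order $(\log K)^2$, and using the responses reduces it to order $\log K$.

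The results have limits. The remainder $CL$ is not optimized, so the theorem does not yet give a numerical recommendation for a handful of treatments. It does not give the leading constant when $L$ is comparable to $H$ or larger. The design also aims at power alone, and it keeps clearly inferior treatments as readily as superior ones. Finding the optimal sample size under a constraint on patient benefit is a natural next problem.

## A Non-Adaptive Randomized Designs

*Proof of Theorem 4.1.* Write $J=\log K$. Limits are taken as $K\to\infty$ with $\alpha,\beta,\varepsilon$ fixed.

**Lower bound.** Consider a valid non-adaptive trial. We may assume $n\sigma^2\le LJ^2$. Use the priors of Section 2.3 with

$$\Theta^0=0,\qquad s^2=(1+\varepsilon)\sigma^2,\qquad p=e^{-u},\qquad u\in[\varepsilon J,(1-\varepsilon)J].$$

Uniformly in $u$, we have $p\to0$ and $Kp\to\infty$. Hence $\Pi_p(S\ge\sigma)\to1$.

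Condition on the assignments, and put $y_k=\Delta^2N_{n,k}$. Call treatment $k$ *deep* if $y_k\ge2(1-\varepsilon)u$, and let $D_u$ be the number of deep treatments. Let $\Lambda'$ be the product in (2.1) over the other treatments. Then $\Lambda_\Delta\ge(1-p)^{D_u}\Lambda'$.

Fix a treatment that is not deep, and write $\ell=\ell_\Delta(N_{n,k},Q_{n,k})$. We bound $-\mathbb E_0\log(1+p(\ell-1))$ with (2.2).

- If $y_k\le1$, it is at most $p^2\,\mathbb E_0(\ell-1)^2=p^2(\cosh y_k-1)\le p^2y_k$.
- If $y_k>1$, it is at most $p^{1+\varepsilon}\,\mathbb E_0|\ell-1|^{1+\varepsilon}\le2p^{1+\varepsilon}e^{\varepsilon(1+\varepsilon)y_k/2}\le2p^{1+\varepsilon^3}$.

In both cases it is at most $2p^{1+\varepsilon^3}y_k$. Summing gives $-\mathbb E_0\log\Lambda'\le2p^{\varepsilon^3}ns^2\to0$. By Pinsker's inequality, $\mathbb E_0|\Lambda'-1|\to0$. Therefore, uniformly in $u$,

$$\beta\ge\mathbb E_0\big[(1-\psi)(1-p)^{D_u}\big]-o(1).\tag{A.1}$$

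We average (A.1) over $u$ with the probability density $2u/((1-2\varepsilon)J^2)$. Treatment $k$ is deep exactly when $ue^{-u}\le s^2N_{n,k}/(2(1-\varepsilon))$. If $u_k$ is the least such $u$ in our range, then

$$\int_{u_k}^\infty ue^{-u}du=(u_k+1)e^{-u_k}\le(1+o(1))\frac{s^2N_{n,k}}{2(1-\varepsilon)}.$$

So for large $K$ and every assignment, the average of $pD_u$ is at most $(1+O(\varepsilon))n\sigma^2/J^2$. Jensen's inequality turns (A.1) into

$$\beta\ge(1-\alpha)\exp\big(-(1+O(\varepsilon))n\sigma^2/J^2\big)-o(1).$$

Letting $\varepsilon\to0$ gives the lower bound.

**Upper bound.** Let $\lambda=L+2\varepsilon$ and $I=\lceil\lambda K\rceil$. For $1\le i\le I$ put

$$u_i=2\log i+\varepsilon J,\qquad j_i=\max(i-1,\varepsilon),\qquad t_i=\Big\lceil\frac{(1+\varepsilon)\lambda u_i}{j_i\sigma^2}\Big\rceil .$$

Give treatment 1 to $n_0=\lceil\varepsilon J^2/\sigma^2\rceil$ patients, with mean response $y$. Draw treatments $k_1,\dots,k_I$ independently and uniformly. Give $k_i$ to $t_i$ new patients, with mean response $\bar\xi_i$. Reject if $\sqrt{t_i}\,|\bar\xi_i-y|\ge\sqrt{u_i}+1$ for some $i$.

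We have $\sum_iu_i/j_i=(1+\varepsilon+o(1))J^2$ and $I\sigma^2=O(1)$. So the total size is at most $(1+O(\varepsilon))LJ^2/\sigma^2$ for large $K$.

Suppose all means equal $\theta$. Since $\max_it_i/n_0\to0$, we have $\max_i\sqrt{t_i}\,|y-\theta|\le1$ with probability tending to one. The type I error is thus at most $\sum_ie^{-u_i/2}+o(1)=o(1)$.

Now suppose $S(\Theta)\ge\sigma$, and condition on $y$. The numbers $x_k=\lambda(\theta_k-y)^2/\sigma^2$ have average at least $\lambda$. If $x_{k_i}\ge j_i$ for some $i$, then $\sqrt{t_i}\,|\theta_{k_i}-y|\ge\sqrt{(1+\varepsilon)u_i}$, and the test rejects with probability $1-o(1)$.

For every $x\ge0$, at least $\min(I,x)-\varepsilon$ indices $i$ satisfy $j_i\le x$. Since $I\ge\lambda K$,

$$\sum_i\mathbb P(x_{k_i}\ge j_i)\ge\frac1K\sum_k\min(I,x_k)-\varepsilon\ge\lambda-\varepsilon .$$

By independence, the type II error is at most $e^{-L-\varepsilon}+o(1)$. Finally, add an independent rejection with probability $\alpha-o(1)$, chosen so that the level stays at most $\alpha$. The type II error becomes at most $\beta e^{-\varepsilon}+o(1)$, which is below $\beta$ for large $K$. $\square$

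## B The Function $\Gamma$

*Proof of Lemma 5.6.* **Construction and (i).** For $t>0$ define

$$G(t,x)=\int_0^\infty\big(\sinh(\Delta x)e^{-\Delta^2t/2}-\Delta x\big)\,d\mu .$$

The integrand and its derivatives are $O(\Delta^3)$ near zero and $O(\Delta)$ near infinity, locally uniformly in $(t,x)$. So we may differentiate under the integral, and $\mathcal LG=0$. By scaling, $G(t,x)=t\,g(x/\sqrt t)$ for an odd function $g$ with

$$g'''(y)=2\int_0^\infty\cosh(\Delta y)e^{-\Delta^2/2}d\Delta=\frac1{\varphi(y)}.$$

The equation $\mathcal LG=0$ and its derivative in $y$ read

$$2g-yg'+g''=0,\qquad g'-yg''+g'''=0 .$$

At $y=1$ they give $2g(1)=g'(1)-g''(1)=-g'''(1)$. Hence $g(1)=-1/\kappa$.

Since $g''(0)=0$ and $g'''$ increases on $[0,1]$, we have $g'(1)=g''(1)-g'''(1)<0$. Put $\gamma=-g'(1)/2>0$ and

$$\Gamma(t,x)=\begin{cases}t/\kappa+G(t,|x|)+\gamma(x^2-t),&|x|\ge\sqrt t,\\0,&|x|<\sqrt t.\end{cases}$$

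The function $y\mapsto1/\kappa+g(y)+\gamma(y^2-1)$ is convex on $[1,\infty)$, and it vanishes at $y=1$ together with its derivative. So $\Gamma$ is nonnegative and $C^1$. Property (i) follows from $\mathcal LG=\mathcal L(x^2-t)=0$.

**(ii).** By scaling and symmetry, take $t=1$ and $x=y\ge0$. Let $u=D/r$ and $Y=2\sqrt{2\pi}/\varepsilon$.

If $y\le Y$, then $|\ell_\Delta-1|\le e^{Y^2/2}$. The integral is then at most $e^{Y^2/2}r^2/D^2$.

If $y>Y$, then $\Gamma(1,y)\ge g(y)$, and we split the integral defining $g$ at $u$. Below $u$ we use $\sinh(\Delta y)\ge\Delta y$ together with

$$\int_0^\infty\Delta(1-e^{-\Delta^2/2})\,d\mu=\sqrt{2\pi}.$$

Above $u$ we use $\sinh(\Delta y)e^{-\Delta^2/2}\ge\ell_\Delta-1\ge|\ell_\Delta-1|-2$. This gives

$$\int_u^\infty|\ell_\Delta-1|\,d\mu\le g(y)+\sqrt{2\pi}\,y+\frac2{u^2}+\frac{2y}u\le\Gamma(1,y)+\Big(\frac\varepsilon2+\frac2{D^2}+\frac2D\Big)r^2 .$$

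In both cases (ii) holds once $D$ is large enough in terms of $\varepsilon$.

**(iii).** By scaling and symmetry, take $u=1$ and $x\ge0$. For $x\le\sqrt t$,

$$|\partial_x(\Gamma-F_1)|=\int_1^\infty\Delta\sinh(\Delta x)e^{-\Delta^2t/2}d\mu\le2e^{x^2/(2t)}\le2\sqrt e .$$

For $x\ge\sqrt t$, the growing exponentials in $G$ and $F_1$ cancel:

$$\partial_x(\Gamma-F_1)=2\gamma x+\int_0^1\Delta(\ell_\Delta-1)\,d\mu+\int_1^\infty\Delta\big(e^{-\Delta x-\Delta^2t/2}-1\big)\,d\mu .$$

By (5.4), when $r\le D$ this is at most $2\gamma D+2e^DD^2+2$ in absolute value.

Finally, $(\Gamma-F_1)(t,0)=\int_1^\infty(1-e^{-\Delta^2t/2})\,d\mu$ tends to zero as $t\to0$. With the derivative bound, this gives the limit at the origin. $\square$

## C General Probability Results

**Lemma C.1** (cf. Boucheron et al., 2013).

*(i) If $G$ is a standard normal vector in $\mathbb R^q$, then $\mathbb P(\|G\|>\sqrt q+\sqrt{2x})\le e^{-x}$ for $x>0$.*

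*(ii) Let $f$ be a function of $q$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb P(f<\mathbb Ef-x)\le e^{-2x^2/(qc^2)}$ for $x>0$.*

*(iii) If $Y$ is binomial with mean $m$ and $0<\varepsilon<1$, then $\mathbb P(Y<(1-\varepsilon)m)\le e^{-\varepsilon^2m/2}$ and $\mathbb P(Y>2m)\le e^{-m/3}$.*

**Lemma C.2** (cf. Le Cam and Yang, 2000, Chapter 2). *Let $(P_{n,h})$ and $(P_h)$ be families of mutually absolutely continuous laws on Euclidean spaces, indexed by a finite set containing $0$. Suppose that $(dP_{n,h}/dP_{n,0})_h$ under $P_{n,0}$ converges in law to $(dP_h/dP_0)_h$ under $P_0$. Then there are Markov kernels $T_n$, not depending on $h$, such that $\max_h\|T_nP_h-P_{n,h}\|_{\rm TV}\to0$.*
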